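\documentclass[10pt,oneside,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\trn}{{\scriptscriptstyle\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\bmin}{\beta_{min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Computational Price of Correlation in Variable Selection with Incoherent Random Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joseph showed that Orthogonal Matching Pursuit (OMP) selects $k$ relevant variables out of $p$ when the rows of the design are Gaussian with unknown correlations of magnitude at most $\gamma<1/(2k)$. His sample size grows as the inverse square of the slack in this condition. Exhaustive search does not pay this price. We construct well-conditioned designs which show that the price is a computational one, and we find its exact value at every signal-to-noise ratio. When $\log k/\log p$ is small and the sample size is well below $k^2$, the threshold is
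$$
n^*=\frac{2\left[k\{1-(k-1)\gamma\}+\sigma^2/\bmin^2\right]}{\{1-(2k-1)\gamma\}^2}\,\log p .
$$
Slightly above $n^*$, the OMP recovers the support for every such design. Slightly below it, we prove unconditionally that no estimator of low coordinate degree improves on the zero vector. A reduction extends this conclusion to all polynomial-time estimators, assuming that sparse principal component analysis with a negative, equal-signed spike is hard. We obtain the corresponding threshold under the irrepresentable condition, and a matching limit on the order of the constant in Joseph's oracle inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let a response $Y\in\Rbb^n$ and a design $X\in\Rbb^{n\times p}$ be related by
\begin{equation}\label{model}
Y=X\beta+\epsilon .
\end{equation}
The rows of $X$ are i.i.d.\ $N_p(0,\Sigma)$ for an unknown correlation matrix $\Sigma$, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The vector $\beta$ has $k$ non-zero entries, each of magnitude at least $\bmin$. The task is to find its support $S$ when $p$ is much larger than $n$.

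Write $\gamma(\Sigma)=\max_{i\ne j}|\Sigma_{ij}|$. Joseph \cite[Theorem 2.4]{joseph} proved that if $\gamma(\Sigma)\le\omega_0/(2k)$ with $\omega_0<1$, then Orthogonal Matching Pursuit finds $S$ from a sample whose size is of order
\begin{equation}\label{josephn}
\frac{k+\sigma^2/\bmin^2}{(1-\omega_0)^2}\,\log p .
\end{equation}
The factor $(1-\omega_0)^{-2}$ also multiplies his oracle inequality, and its counterpart appears in Wainwright's analysis of the Lasso \cite{wainlasso}. Information theory does not account for it. Under the same assumption, best subset selection needs a sample size of order only
\begin{equation}\label{itn}
\Big(k+\frac{\sigma^2/\bmin^2}{1-\omega_0}\Big)\log p ,
\end{equation}
see \cite{wainit}. One might therefore hope to remove the factor by a sharper proof or a better algorithm.

This paper gives an example that stands in the way of both. Its irrelevant columns share a weak common factor, and its relevant columns are slightly negatively correlated with each other. The strength of the factor is tuned to the noise level. As a result, the only useful difference between a few relevant columns and a few irrelevant ones lies in their inner products with $Y$, which the OMP already examines. The lower bounds that follow match both terms of \eqref{josephn}. After a refinement of Joseph's upper bound, they also match the leading constant.

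There are two lower bounds. The first is unconditional, and covers a class of estimators that includes all polynomials of low degree. The second covers all polynomial-time estimators, and is conditional on a conjecture about sparse principal component analysis (PCA).

The rest of this section recalls the algorithm and reviews earlier work. The upper bound is stated in Subsection \ref{subsec:upper}, and the example and lower bounds in Subsection \ref{subsec:lower}. Proofs occupy Sections \ref{sec:pfupper}--\ref{sec:pflemmas}. Tail bounds and the covariance calculations for the example are left to the appendices.

\subsection{The Orthogonal Matching Pursuit algorithm}

We use the OMP \cite{pati} with the stopping rule of \cite{joseph}. It takes a threshold $\tau_1>0$, and starts from $\hat S=\emptyset$ and the residual $R=Y$.
\begin{itemize}
\item For each $j$, compute $\Zcal_j=X_j^{\trn}R/\|R\|$.
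\item If $\max_j|\Zcal_j|\le\tau_1$, return $\hat S$.
\item Otherwise add a maximizer of $|\Zcal_j|$ to $\hat S$, replace $R$ by the residual from the least squares fit of $Y$ on $X_{\hat S}$, and repeat.
\end{itemize}

\textit{Notation}: The columns of $X$ are $X_j$, and $X_T$ consists of the columns indexed by $T$. The Euclidean norm is $\|\cdot\|$, the indicator vector of $T$ is $\one_T$, and $\Pi$ is the $k\times k$ matrix with all entries $1/k$. Limits are taken as $k\to\infty$, always with $n\ge k$. Any parameter not declared fixed may depend on $k$. Running time counts arithmetic operations and draws of standard random variables, and model parameters are taken to be computable in polynomial time.

\subsection{Related work}\label{subsec:related}

For deterministic designs, coherence below $1/(2k-1)$ guarantees noiseless recovery by the OMP \cite{tropp}. Amiraz, Krauthgamer and Nadler \cite{akn} showed that the corresponding guarantee with noise is nearly tight, but their lower bound concerns the OMP alone. For $\Sigma=I$, the OMP was analyzed by Tropp and Gilbert \cite{tg} and by Fletcher and Rangan \cite{fr}. For Gaussian designs with irrepresentability constant $\omega$, Wainwright \cite{wainlasso} gave a sufficient sample size for the Lasso proportional to $(1-\omega)^{-2}$. His necessary sample size is specific to the Lasso, and does not diverge as $\omega\to1$.

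Computational lower bounds have mostly been of two kinds. The first kind assumes $\Sigma=I$. Gamarnik and Zadik \cite{gz} found a geometric obstruction at sample sizes of order $k\log p$, and sharp low-degree bounds for testing were proved in \cite{fp,av}. The uncorrelated case is the baseline for our question, which is how the threshold moves when correlations are allowed.

The second kind relies on poor conditioning. The barriers in \cite{zwj,gvv,ga} are expressed through restricted eigenvalues, and that of \cite{lmw} through a restricted condition number. \c{C}ivril \cite{civril} proves conditional worst-case hardness at coherence $k^{-1+c}$ for $c>0$, far above the range considered here. The closest work is that of Kelner, Koehler, Meka and Rohatgi \cite{kkmr} and of Buhai, Ding and Tiegel \cite{bdt}. They give evidence that efficient prediction can need about $k^2$ samples, by regressing one coordinate of a negatively spiked Gaussian vector on the others. We take the use of a negative spike from them. In their examples $\Sigma_{SS}$ has an eigenvalue of order $1/k$, the irrelevant columns are independent of the relevant ones, and Joseph's incoherence condition fails. In ours that condition holds, and all sparse eigenvalues of order $2k$ lie between absolute constants. We know of no earlier computational lower bound that captures the dependence on the slack in the incoherence or irrepresentable condition.

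Several tools are also borrowed. Low-degree lower bounds for estimation, and the use of Jensen's inequality in proving them, are due to Schramm and Wein \cite{sw}. Coordinate degree is developed by Kunisky \cite{kunisky}, following Hopkins. Conditioning away unusually informative columns appears in \cite{fp}. The fact that a shifted Gaussian can be hidden among many centered ones is familiar from sparse mixture detection \cite{ingster,dj}.

\section{Results}\label{sec:results}

Let $\sigma,\bmin>0$, $\lambda\in(0,1]$ and $\omega\in[0,1]$. Denote by $\Mcal(\lambda,\omega)$ the class of models \eqref{model} that satisfy the eigenvalue and irrepresentable conditions
\begin{equation}\label{conds}
\lambda_{min}(\Sigma_{SS})\ge\lambda
\qquad\mbox{and}\qquad
\max_{j\notin S}\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le\omega .
\end{equation}
Define
\begin{equation}\label{nstar}
s=\frac{\sigma^2}{\bmin^2},\qquad \kappa=\lambda(1-\omega),\qquad V=k\lambda+s,\qquad
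n^*=\frac{2V}{\kappa^2}\log p ,
\end{equation}
with $n^*=\infty$ when $\omega=1$.

For $0\le\gamma\le1/(2k-1)$, denote by $\Ical(\gamma)$ the class of models with $\gamma(\Sigma)\le\gamma$. Gershgorin's theorem and the Neumann series for $\Sigma_{SS}^{-1}$ show, as in \cite{tropp}, that $\Ical(\gamma)\subseteq\Mcal(\lambda,\omega)$ for
\begin{equation}\label{cohpar}
\lambda=1-(k-1)\gamma,\qquad \omega=k\gamma/\lambda,\qquad\mbox{so that}\quad \kappa=1-(2k-1)\gamma .
\end{equation}
These values are understood whenever we speak of $\Ical(\gamma)$. They turn \eqref{nstar} into the formula in the abstract. If $\gamma=\omega_0/(2k)$ with $\omega_0<1$ fixed, then
$$
n^*\sim\frac{(2-\omega_0)k+2\sigma^2/\bmin^2}{(1-\omega_0)^2}\,\log p .
$$

The first step of the OMP suggests why $n^*$ should matter. Take $\beta=\one_S$. A relevant variable may have covariance $\lambda$ with the response, and an irrelevant one $\omega\lambda$, while the response has variance $V$. Their statistics $\Zcal_j$ then differ in mean by about $\kappa\sqrt{n/V}$. At $n=n^*$ this difference equals $\sqrt{2\log p}$, the size of the largest of $p$ standard normal variables.

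\subsection{Recovery with the OMP}\label{subsec:upper}

We begin by sharpening the constant in \cite[Theorem 2.4]{joseph} for $k$-sparse vectors. Put
\begin{equation}\label{tauu}
\tau=\sqrt{2\log(kp)}\qquad\mbox{and}\qquad u=\sqrt{2\log k}.
\end{equation}

\begin{thm}\label{thm:omp}
Fix $\alpha\in(0,1)$ and $c>(\sqrt{1+\alpha}+\sqrt\alpha)^2$. Let $k\le p^\alpha$, $\omega<1$ and $n\ge c\,n^*$. Then the OMP with threshold $\tau_1=\tau/(1-\omega)$ returns $S$ with probability tending to one, uniformly over $\Mcal(\lambda,\omega)$.
\end{thm}

\subsection{Lower bounds with correlated Gaussian designs}\label{subsec:lower}

We now describe the example. After rescaling $Y$ we may take $\bmin=1$ and $\sigma^2=s$. Set
\begin{equation}\label{pars}
\gamma=\frac{1-\lambda}{k-1},\quad g=\frac{\omega\lambda}{k},\quad a=\frac{\kappa}{V},\quad
q=1-ka,\quad \theta=1-\frac{as}{1+\gamma}.
\end{equation}
This use of $\gamma$ agrees with \eqref{cohpar}. To generate one observation, draw independently
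\begin{equation}\label{latent}
\begin{pmatrix}B\\ Y\end{pmatrix}\sim N\left(0,\begin{pmatrix}gq&\omega\lambda\\ \omega\lambda&V\end{pmatrix}\right),
\qquad (U_i)_{i\in S}\sim N\big(0,(1+\gamma)(I-\theta\Pi)\big),
\end{equation}
and standard normal variables $G_j$ for $j\notin S$. Then put
\begin{equation}\label{design}
X_i=B+aY+U_i\quad(i\in S),\qquad X_j=B+\sqrt{1-gq}\;G_j\quad(j\notin S).
\end{equation}
Let $\PP_S$ be the law of $n$ independent observations. The same letters will denote the resulting vectors in $\Rbb^n$.

\begin{lem}\label{lem:design}
For $k\ge2$ the construction is well defined and has the following properties.
\begin{enumerate}[(i)]
\item Under $\PP_S$, the pair $(X,Y)$ follows \eqref{model} with $\beta=\one_S$ and $\sigma^2=s$. The matrix $\Sigma$ has unit diagonal. Its other entries are $-\gamma$ within $S$, $g$ between $S$ and $S^c$, and $gq$ within $S^c$.
\item The model belongs to $\Mcal(\lambda,\omega)$. Under \eqref{cohpar} it belongs to $\Ical(\gamma)$.
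\item All principal submatrices of $\Sigma$ of order at most $2k$ have their eigenvalues in $[\lambda/8,4]$.
\item One has $0\le\theta\le1$. The ratio $r=(1+\gamma)/(1-gq)$ satisfies $1\le r\le k/(k-1)$ and $r(1-\theta/k)\le1$.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:design}. The value of $q$ is what makes the constant exact. An algorithm can estimate the common factor $B$ by averaging columns, so the example has to remain hard when $B$ is known. With our $q$, the conditional means of a relevant and an irrelevant column given $(B,Y)$ differ by a multiple of $Y$ alone.

The example is statistically easy. Theorem 1 of \cite{wainit} implies that, for an absolute constant $C_0$, best subset selection is consistent when
\begin{equation}\label{bss}
n\ge C_0(k+s/\phi)\log p,
\end{equation}
where $\phi$ is a lower bound on the eigenvalues of the principal submatrices of $\Sigma$ of order $2k$. Throughout $\Ical(\gamma)$ one can take $\phi=\kappa$, which gives \eqref{itn}. For our example in $\Ical(\gamma)$ one can take $\phi=1/16$, however small $\kappa$ is.

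Say that an estimator $\hat\beta$ has \textit{coordinate degree} at most $D$ if
$$
\hat\beta_j=\sum_{|T|\le D}h_{j,T}(X_T,Y)\qquad\mbox{for each } j,
$$
where the $h_{j,T}$ are measurable functions of at most polynomial growth. They may depend on every parameter except $S$. This class contains all polynomials of degree $D$ in the data. It also contains thresholded marginal correlations, and weighted averages of the outcomes of arbitrary selection procedures run on subsets of $D$ columns.

\begin{thm}\label{thm:lowdeg}
Fix $\alpha\in(0,1/5)$ and $0<c<(\sqrt{1-\alpha}-\sqrt\alpha)^2$. Suppose that
$$
k\le p^\alpha,\qquad n\le c\,n^*,\qquad 1\le D\le k/2,\qquad nD=o(k^2\log p).
$$
Draw $S$ uniformly among the sets of size $k$, and then $(X,Y)$ from $\PP_S$. Uniformly over all estimators of coordinate degree at most $D$,
$$
\E\|\hat\beta-\beta\|^2\ge(1-o(1))\,\|\beta\|^2 .
$$
\end{thm}

The constants in Theorems \ref{thm:omp} and \ref{thm:lowdeg} both tend to one as $\alpha\to0$. When $\lambda$ and $\omega<1$ are fixed and $s=O(k)$, the lower bound allows every $D=o(k)$, whereas exhaustive search examines subsets of size $k$. The gap to exhaustive search can be polynomial. In $\Ical(\gamma)$ with $\kappa=k^{-1/4}$ and $s\le\sqrt k$, for instance, $n^*\sim k^{3/2}\log p$ while \eqref{bss} is of order $k\log p$. At the endpoint $\gamma=1/(2k-1)$, the theorem applies to all $n=o(k^2\log p/D)$.

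Not every efficient procedure has low coordinate degree, so we also give a reduction. In the \textit{negative spike problem} with parameters $(k,n,\theta)$, one sets $d=k^4$ and draws $A\subseteq\{1,\ldots,d\}$ uniformly among the sets of size $k$. One then observes a matrix $W\in\Rbb^{n\times d}$ with i.i.d.\ rows from
$$
N\big(0,\;I_d-\theta\,\one_A\one_A^{\trn}/k\big),
$$
and must estimate $\one_A$.

\begin{thm}\label{thm:reduction}
Fix $\delta\in(0,1)$. Let $p\ge k^{100/\delta^2}$ and $n\le\min\{(1-\delta)n^*,k^2\}$, and let $\theta$ be as in \eqref{pars}. Any estimator $\hat\beta$ yields an estimator $\hat v$ for the negative spike problem, which uses one call to $\hat\beta$ and $O(np)$ further operations, such that
$$
\PP\big(\|\hat v-\one_A\|^2\le x\big)\ge\min_{|S|=k}\PP_S\big(\|\hat\beta-\beta\|^2\le x\bmin^2\big)-o(1),
$$
uniformly in $\hat\beta$ and $x\ge0$.
\end{thm}

This theorem is unconditional. To draw a lower bound from it we assume the following.

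\begin{conj}\label{conj}
Fix $c\in(0,1)$. Let $n\le k^{2-c}$ and $0\le\theta\le1-k^{-1/c}$. Every randomized polynomial-time estimator for the negative spike problem satisfies $\PP(\|\hat v-\one_A\|^2\le(1-c)k)\to0$.
\end{conj}

This is a version of the conjectured $k^2$ barrier for negatively spiked sparse PCA \cite{bb,kkmr,bdt}, and it involves no sharp constant. The versions in \cite{kkmr,bdt} concern testing and give the spike random signs. We need equal signs, and we do not claim that our version follows from theirs. Its analog for estimators of coordinate degree up to $\min\{k/2,k^2/n\}$ is proved at the end of Section \ref{sec:pflower}.

\begin{cor}\label{cor:threshold}
Fix $\delta,c\in(0,1)$ and an integer $K\ge100/\delta^2$, and let $p=k^K$. Suppose that $\kappa$ and $s$ are bounded below by a fixed negative power of $k$. The following hold both for $\Mcal(\lambda,\omega)$ and for $\Ical(\gamma)$.
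\begin{enumerate}[(a)]
\item If $n\ge(1+\delta)n^*$, the worst-case probability that the OMP recovers $S$ tends to one.
\item Assume Conjecture \ref{conj}. If $n\le\min\{(1-\delta)n^*,k^{2-c}\}$, the worst-case probability of recovering $S$ tends to zero for every randomized polynomial-time procedure.
\end{enumerate}
\end{cor}

Part (b) uses only the hardness of finding $A$ exactly.

\subsubsection{Oracle inequalities under $\ell_2$-loss}

Let $\mu_n=\sqrt{2\log p/n}$. For $\gamma(\Sigma)\le\omega_0/(2k)$, and $n$ at least a constant multiple of $(1-\omega_0)^{-2}k\log p$, Joseph \cite[Corollary 2.7]{joseph} proves that the OMP estimate satisfies
\begin{equation}\label{oracle}
\|\hat\beta-\beta\|^2\le C\sum_{j=1}^p\min(\beta_j^2,\sigma^2\mu_n^2)
\end{equation}
with high probability, where $C$ is of order $(1-\omega_0)^{-2}$. Here $\kappa=1-\omega_0+O(1/k)$, so the next result shows that this order cannot be improved by either class of estimators.

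\begin{cor}\label{cor:oracle}
Fix $\delta,c\in(0,1/2)$ and an integer $K\ge100/\delta^2$. Let $p=k^K$ and $n\le k^{2-c}$. Consider $\Ical(\gamma)$ with $\kappa\ge1/k$ and $\bmin^2=(1-\delta)\sigma^2\mu_n^2/\kappa^2$, and put $C=(1-2\delta)\kappa^{-2}$.
\begin{enumerate}[(a)]
\item For large $k$, no estimator of coordinate degree at most $\min\{k/2,k^2/n\}$ satisfies \eqref{oracle} in expectation throughout the class.
\item Under Conjecture \ref{conj}, the worst-case probability of \eqref{oracle} tends to zero for every randomized polynomial-time estimator.
\end{enumerate}
\end{cor}

\section{Proof of results in Subsection \ref{subsec:upper}}\label{sec:pfupper}

\begin{proof}[Proof of Theorem \ref{thm:omp}]
The hypotheses give a fixed $\delta>0$ such that
\begin{equation}\label{nlarge}
n\ge(1+\delta)(\tau+u)^2V/\kappa^2 .
\end{equation}
Since $V/\kappa^2\ge k$, we have $k/n\to0$.

False selections are excluded by the argument of \cite{joseph}, which builds on \cite{tg}. Run the algorithm using only the columns $X_S$. This restricted run has at most $k+1$ residuals. They are functions of $(X_S,\epsilon)$ and are almost surely non-zero. For $j\notin S$ write
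$$
X_j=X_S\Sigma_{SS}^{-1}\Sigma_{Sj}+Z_j .
$$
The vector $Z_j$ is independent of $(X_S,\epsilon)$, and has i.i.d.\ centered normal entries of variance at most one. By \eqref{normaltail}, outside an event of probability at most $(k+1)pe^{-\tau^2/2}/\tau\le2/\tau$, we have $|Z_j^{\trn}R|\le\tau\|R\|$ for all $j\notin S$ and all these residuals $R$. With $\Zcal=\max_{i\in S}|\Zcal_i|$, it follows that
$$
\max_{j\notin S}|\Zcal_j|\le\omega\Zcal+(1-\omega)\tau_1 .
$$
The right side is less than $\Zcal$ if $\Zcal>\tau_1$, and is at most $\tau_1$ otherwise. By induction, the full run makes the same selections as the restricted run and stops at the same time.

It remains to show that the restricted run does not stop early. Let $b$ be the least squares coefficient vector of $Y$ on $X_S$, and let $R_*=Y-X_Sb$. By \eqref{chitail} and \eqref{svtail}, there is a deterministic $\ell=(1-o(1))\lambda$, with $\ell\le\lambda$, such that with probability tending to one
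$$
X_S^{\trn}X_S\succeq n\ell I\qquad\mbox{and}\qquad\|R_*\|^2\le\|\epsilon\|^2\le(1+o(1))n\sigma^2 .
$$
Given such an $X_S$, each $b_i-\beta_i$ is centered normal with variance at most $\sigma^2/(n\ell)$. Except with probability $1/u$, therefore,
$$
\max_{i\in S}\frac{(b_i-\beta_i)^2}{\bmin^2}\le\frac{su^2}{n\ell}\le\frac{u^2}{(\tau+u)^2}.
$$
The last step uses \eqref{nlarge}, $s\le V$ and $\kappa^2\le\lambda\le(1+\delta)\ell$. Hence $b_{min}=\min_i|b_i|$ is at least $\bmin\tau/(\tau+u)$.

Consider a stage at which the set $F\subseteq S$ of unselected indices is non-empty. The residual is $R=Q+R_*$, where $Q$ is the projection of $X_Fb_F$ onto the orthogonal complement of the selected columns. The vector $Q$ is a combination of the columns of $X_S$ whose coefficients on $F$ are $b_F$. Thus $Q$ is orthogonal to $R_*$, and
$$
\|Q\|^2\ge n\ell\|b_F\|^2\ge n\ell|F|b_{min}^2 .
$$
Also $\|Q\|^2=b_F^{\trn}X_F^{\trn}R\le\sqrt{|F|}\,\|b_F\|\,\Zcal\,\|R\|$. Together these give
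$$
\Zcal^2\ge\frac{n\ell}{|F|}\cdot\frac{\|Q\|^2}{\|Q\|^2+\|R_*\|^2}
\ge\frac{n\ell^2}{k\ell+\|R_*\|^2/(nb_{min}^2)}
\ge(1-o(1))\frac{n\lambda^2}{V}\cdot\frac{\tau^2}{(\tau+u)^2}.
$$
By \eqref{nlarge} the last expression is at least $(1+\delta-o(1))\tau_1^2$. For large $k$ the run therefore continues until $F$ is empty.
\end{proof}

\section{Proof of results in Subsection \ref{subsec:lower}}\label{sec:pflower}

Both lower bounds start from the same description of the example. Take $\bmin=1$, condition on $(B,Y)$, and standardize the columns by putting
$$
\xi_j=\frac{X_j-B}{\sqrt{1-gq}},\qquad w=\frac{Y}{\|Y\|},\qquad m=\frac{a\|Y\|}{\sqrt{1-gq}} .
$$
The columns $\xi_j$ with $j\notin S$ are i.i.d.\ with law $\nu=N(0,I_n)$. Independently of them,
\begin{equation}\label{planted}
\xi_i=mw+\tilde U_i\quad(i\in S),\qquad\mbox{where $\tilde U$ has i.i.d.\ rows from } N\big(0,r(I-\theta\Pi)\big).
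\end{equation}
The event $\Gcal_0=\{\|Y\|^2\le(1+n^{-1/4})nV\}$ has probability tending to one. Since $a^2V=\kappa^2/V$ and $gq\le1/k$, on $\Gcal_0$ we have
\begin{equation}\label{mbound}
m^2\le(2+o(1))\,\frac{n}{n^*}\log p .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lowdeg}]
We use two lemmas, both proved in Section \ref{sec:pflemmas}. The first reduces the problem to a bound on the joint law of a few relevant columns.

\begin{lem}\label{lem:general}
Let $S$ be uniform among the subsets of $\{1,\ldots,p\}$ of size $k$. Given $S$, let $(\xi_j)_{j\notin S}$ be i.i.d.\ with law $\nu$, and independently let $(\xi_i)_{i\in S}$ have a fixed exchangeable law. Let $D\le k$ and $M\ge1$. Suppose that for $1\le t\le D$ the marginal law of $t$ of these $k$ variables has a density $L_t$ with respect to $\nu^t$, and that $\int L_t^2\,d\nu^t\le M^t$. If $\eta=k^3M/p\le1/100$, then
$$
\big(\E[f\,1\{j\in S\}]\big)^2\le6\eta\,\frac kp\,\E f^2
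$$
for every $j$ and every $f=\sum_{|T|\le D}h_T(\xi_T)$ with $h_T\in L^2(\nu^T)$.
\end{lem}

The second supplies that bound, after a truncation. Recall $u$ from \eqref{tauu}.

\begin{lem}\label{lem:moment}
Let $k\ge8$ and $D\le k/2$. In \eqref{planted}, let $\Gcal_1$ be the event that $w^{\trn}\tilde U_i\le u$ for all $i\in S$. Its probability does not depend on $(S,B,Y)$ and is at least $1-1/u$. Conditionally on $\Gcal_1$, the law of $(\xi_i)_{i\in S}$ is exchangeable, and $\int L_t^2\,d\nu^t\le M^t$ for $1\le t\le D$, where
$$
M=\frac{8}{k^2}\exp\left\{\frac{(\max(m,u)+u)^2}{2}+\frac{2nD}{k^2}\right\}\ge1 .
$$
\end{lem}

Put $c_1=(\max(\sqrt c,\sqrt\alpha)+\sqrt\alpha)^2$. The assumptions on $c$ and $\alpha$ say that $c_1<1-\alpha$. By \eqref{mbound} and $nD=o(k^2\log p)$, on $\Gcal_0$ we have $k^3M/p\le\eta_0$, for a deterministic sequence
$$
\eta_0=p^{\alpha-1+c_1+o(1)}\to0 .
$$
The event $\Gcal=\Gcal_0\cap\Gcal_1$ is independent of $S$. Conditioning on $(B,Y)$ and $\Gcal_1$ leaves $S$ uniform and does not affect the law of the standardized columns outside $S$. So Lemma \ref{lem:general} applies conditionally to $f=\hat\beta_j$. Averaging over $(B,Y)$ with the Cauchy--Schwarz inequality gives
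$$
\big|\E[\hat\beta_j\,1\{j\in S\}1_{\Gcal}]\big|\le\Big(6\eta_0\,\frac kp\,\E\hat\beta_j^2\Big)^{1/2}.
$$
On the complement, Cauchy--Schwarz and independence give
$$
\big|\E[\hat\beta_j\,1\{j\in S\}1_{\Gcal^c}]\big|\le\Big(\PP(\Gcal^c)\,\frac kp\,\E\hat\beta_j^2\Big)^{1/2}.
$$
Thus $\E[\hat\beta_j\beta_j]\le\eta_1\{(k/p)\E\hat\beta_j^2\}^{1/2}$, where $\eta_1=\sqrt{6\eta_0}+\sqrt{\PP(\Gcal^c)}\to0$. Since $\E\beta_j^2=k/p$, completing the square yields $\E(\hat\beta_j-\beta_j)^2\ge(1-\eta_1^2)k/p$. The theorem follows on summing over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
The reduction does not know which columns of $W$ are special. It therefore treats all of them as relevant, and hides each among many newly generated irrelevant columns.

Take $d$ disjoint blocks of $\{1,\ldots,p\}$, each of size $N=\lfloor p/d\rfloor$. Independently for each $i\le d$, choose a position $\psi(i)$ uniformly in block $i$. Draw $n$ copies of $(B,Y)$ from \eqref{latent}, and set
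$$
X_{\psi(i)}=B+aY+\sqrt{1+\gamma}\;W_i\qquad(1\le i\le d).
$$
At every other position put $X_j=B+\sqrt{1-gq}\,G_j$, with new independent $G_j\sim\nu$. Run $\hat\beta$ on $(X,Y)$ and return $\hat v_i=\hat\beta_{\psi(i)}$.

With $S=\psi(A)$ we have $\|\hat v-\one_A\|\le\|\hat\beta-\one_S\|$. It is therefore enough to show that, given $A$ and $S$, the law of $(X,Y)$ is within $o(1)$ of $\PP_S$ in total variation.

Condition also on $(B,Y)$, which has the correct law, and assume $\Gcal_0$. The blocks indexed by $A$, together with the positions outside all blocks, have exactly the joint law prescribed by \eqref{design}. The remaining blocks are independent of these and of each other. After standardization, each consists of columns with law $\nu$, except for one column with law $N(mw,rI_n)$ at a uniform position. Under $\PP_S$ that column would have law $\nu$ as well. The following lemma is proved in Section \ref{sec:pflemmas}.

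\begin{lem}\label{lem:hide}
Under the hypotheses of Theorem \ref{thm:reduction}, the law of one such block is within $o(1/d)$ of $\nu^N$ in total variation, uniformly on $\Gcal_0$.
\end{lem}

There are fewer than $d$ such blocks. The total distance is thus at most $o(1)+\PP(\Gcal_0^c)=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Take $\alpha=1/K\le\delta^2/100$. Then $(\sqrt{1+\alpha}+\sqrt\alpha)^2<1+\delta$, and (a) follows from Theorem \ref{thm:omp}.

For (b), apply Theorem \ref{thm:reduction} with $\hat\beta=\bmin\one_{\hat S}$ and $x=0$. Each $\PP_S$ lies in the class by Lemma \ref{lem:design}. Since $p=k^K$, the resulting procedure runs in time polynomial in $k$. Finally,
$$
1-\theta=\frac{\kappa}{1+\gamma}\cdot\frac{s}{k\lambda+s}
$$
is at least a fixed negative power of $k$. Conjecture \ref{conj} therefore applies, with a smaller $c$ if necessary.
\end{proof}

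\begin{proof}[Proof of Corollary \ref{cor:oracle}]
The choice of $\bmin$ gives
$$
n=(1-\delta)\,2s\kappa^{-2}\log p\le(1-\delta)n^*,
$$
and makes $s$ at least a fixed negative power of $k$. In the example, the right side of \eqref{oracle} is at most
$$
Ck\sigma^2\mu_n^2=\frac{1-2\delta}{1-\delta}\,k\bmin^2\le(1-\delta)\|\beta\|^2 .
$$
For $\alpha=1/K$ we have $(\sqrt{1-\alpha}-\sqrt\alpha)^2\ge1-\delta/5>1-\delta$, so (a) follows from Theorem \ref{thm:lowdeg}. Part (b) follows from Theorem \ref{thm:reduction} with $x=(1-\delta)k$, as in the preceding proof.
\end{proof}

\noindent\textbf{Remark:} Lemma \ref{lem:general} also applies to the negative spike problem itself, with $d$ in place of $p$. For $t\le D\le\min\{k/2,k^2/n\}$, formula \eqref{chisq} below gives $\int L_t^2\,d\nu^t\le e^{nt^2/k^2}\le e^t$. We may thus take $M=e$ and $\eta=e/k$. Completing the square as before, every estimator of coordinate degree at most $D$ has $\E\|\hat v-\one_A\|^2\ge(1-6e/k)k$ for large $k$.

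\section{Proof of results from Section \ref{sec:pflower}}\label{sec:pflemmas}

\begin{proof}[Proof of Lemma \ref{lem:general}]
Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu^p)$. Take the Hoeffding decomposition $f=\sum_{|T|\le D}f_T$ under $\nu^p$. Here $f_T$ depends only on $\xi_T$ and integrates to zero under $\nu$ in each of its arguments. Functions of this kind with different index sets are orthogonal, so $\|f\|_\nu^2=\sum_T\|f_T\|_\nu^2$. Set $f_T=0$ for $|T|>D$. The decomposition also holds almost surely under the actual law of $\xi$, because it can be carried out on each $h_T$ separately, and the law of $\xi_T$ is absolutely continuous with respect to $\nu^T$.

We first bound the left side of the asserted inequality. One has $\E[f_T\mid S]=0$ unless $T\subseteq S$. If $T\subseteq S$, then $|\E[f_T\mid S]|\le M^{|T|/2}\|f_T\|_\nu$. Any given set of $t$ indices lies in $S$ with probability at most $(k/p)^t$. Hence
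$$
\big|\E[f\,1\{j\in S\}]\big|\le\frac kp\sum_T\Big(\frac kp\Big)^{|T\setminus\{j\}|}M^{|T|/2}\|f_T\|_\nu .
$$
By Cauchy--Schwarz,
\begin{equation}\label{numer}
\big(\E[f\,1\{j\in S\}]\big)^2\le\frac{k^2}{p^2}(1+M)\Big(1+\frac{k^2M}{p^2}\Big)^{p-1}\|f\|_\nu^2
\le3\eta\,\frac kp\,\|f\|_\nu^2 .
\end{equation}

It remains to prove that $\E f^2\ge\|f\|_\nu^2/2$. For $T\subseteq S^c$ and non-empty $A\subseteq S$, let
$$
f_{T,A}(\xi_T)=\int f_{T\cup A}(\xi_T,x)\,L_{|A|}(x)\,d\nu^A(x),
$$
with $f_{T,A}=0$ when $|T\cup A|>D$. This function integrates to zero in each argument, and $\|f_{T,A}\|_\nu\le M^{|A|/2}\|f_{T\cup A}\|_\nu$. Now $\E[f\mid S,\xi_{S^c}]=f_S'+f_S''$, where
$$
f_S'=\sum_{T\subseteq S^c}f_T,\qquad f_S''=\sum_{T\subseteq S^c}\ \sum_{\emptyset\ne A\subseteq S}f_{T,A}.
$$
A set of size at most $D$ meets $S$ with probability at most $Dk/p\le\eta$. Therefore $\E\|f_S'\|_\nu^2\ge(1-\eta)\|f\|_\nu^2$.

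For $f_S''$, use orthogonality in $T$, and then Cauchy--Schwarz in $A$ with the weights $k^{-|A|}$. These weights sum to $(1+1/k)^k-1<2$, so
$$
\|f_S''\|_\nu^2\le2\sum_{T\subseteq S^c}\sum_{\emptyset\ne A\subseteq S}(kM)^{|A|}\|f_{T\cup A}\|_\nu^2
\le2\sum_{T}\|f_T\|_\nu^2\sum_{\emptyset\ne A\subseteq T}(kM)^{|A|}\,1\{A\subseteq S\}.
$$
Taking the expectation over $S$ gives
$$
\E\|f_S''\|_\nu^2\le2\big\{(1+k^2M/p)^D-1\big\}\|f\|_\nu^2\le2(e^\eta-1)\|f\|_\nu^2\le3\eta\|f\|_\nu^2 .
$$
By Jensen's inequality and the triangle inequality,
$$
(\E f^2)^{1/2}\ge\big(\E\|f_S'+f_S''\|_\nu^2\big)^{1/2}\ge\big(\sqrt{1-\eta}-\sqrt{3\eta}\big)\|f\|_\nu\ge\|f\|_\nu/\sqrt2 .
$$
Together with \eqref{numer}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Rotate $\Rbb^n$ so that $w$ is the first coordinate vector. This preserves $\nu$ and the law of $\tilde U$. By Lemma \ref{lem:design}(iv), each $w^{\trn}\tilde U_i$ has variance at most one. Hence $\PP(\Gcal_1^c)\le ke^{-u^2/2}/u=1/u\le1/2$. Exchangeability is clear.

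Fix $T\subseteq S$ of size $t\le D$, and let $L$ be the unconditioned density of $\xi_T$ with respect to $\nu^t$. Put
$$
z=t^{-1/2}\sum_{i\in T}w^{\trn}\xi_i,\qquad x_0=\sqrt t\,m,\qquad x_1=\sqrt t\,u .
$$
On $\Gcal_1$ we have $z\le x_0+x_1$. It follows that $L_t\le2L\,1\{z\le x_0+x_1\}$.

In each row of $\xi_T$, pass to an orthonormal basis whose first vector is constant. All $nt$ coordinates are then independent and normal. Of these, $n(t-1)$ have variance $r$, and the other $n$ have variance $v=r(1-\theta t/k)$. By Lemma \ref{lem:design}(iv), $1-t/k\le v\le1$. The only coordinate with a non-zero mean is $z\sim N(x_0,v)$. The integral of $L^2\,1\{z\le x_0+x_1\}$ factors over the coordinates.

Let $\varphi_{x,v}$ be the density of $N(x,v)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $|h|\le1/2$,
\begin{equation}\label{chisq}
\int\varphi_{0,1+h}^2/\varphi=(1-h^2)^{-1/2}\le e^{h^2}.
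\end{equation}
The coordinates other than $z$ therefore contribute at most
$$
\exp\left\{\frac{n(t-1)}{(k-1)^2}+\frac{nt^2}{k^2}\right\}\le\exp\left\{\frac{2nt^2}{k^2}\right\}\le\exp\left\{\frac{2ntD}{k^2}\right\},
$$
where we used $4(t-1)\le t^2$ and $k^2\le4(k-1)^2$.

Since $1/2\le v\le1$, we have $\varphi_{x_0,v}\le\sqrt2\,\varphi_{x_0,1}$. Also $\varphi_{x_0,1}^2/\varphi=e^{x_0^2}\varphi_{2x_0,1}$. The coordinate $z$ thus contributes at most
$$
2e^{x_0^2}\Phi(x_1-x_0)\le2\exp\left\{\frac{(\max(x_0,x_1)+x_1)^2}{2}-x_1^2\right\}.
$$
To check this inequality, use $\Phi(x_1-x_0)\le e^{-(x_0-x_1)^2/2}$ when $x_0\ge x_1$, and $\Phi\le1$ otherwise. Finally $e^{-x_1^2}=k^{-2t}$. Multiplying the contributions gives $\int L_t^2\,d\nu^t\le8(M/8)^t\le M^t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Let $\nu_1=N(mw,rI_n)$ and $\Lambda=d\nu_1/d\nu$. The block has density $N^{-1}\sum_{j\le N}\Lambda(\xi_j)$ with respect to $\nu^N$. Let $\Lambda_0=p^{1-\delta/3}$. Under $\nu$, the variable $\Lambda1\{\Lambda\le\Lambda_0\}$ has variance at most $\Lambda_0$, and $\Lambda1\{\Lambda>\Lambda_0\}$ has mean $\nu_1(\Lambda>\Lambda_0)$. Centering the two parts separately bounds the total variation distance by
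\begin{equation}\label{tv}
\tfrac12\sqrt{\Lambda_0/N}+\nu_1(\Lambda>\Lambda_0).
\end{equation}
We have $d\le p^{\delta^2/25}$ and $N\ge p/(2d)$. So $d^2\Lambda_0/N\le2p^{3\delta^2/25-\delta/3}\to0$, and the first term of \eqref{tv} is $o(1/d)$.

For the second term, write a draw from $\nu_1$ as $mw+\sqrt r\,G$ with $G\sim\nu$. At this point
$$
\log\Lambda=\frac{m^2}{2}+\sqrt r\,m\,w^{\trn}G+\frac{r-1}{2}\big(\|G\|^2-n\big)+\frac n2(r-1-\log r).
$$
By \eqref{normaltail} and \eqref{chitail}, with probability at least $1-2/d^2$,
$$
w^{\trn}G\le2\sqrt{\log d}\qquad\mbox{and}\qquad\|G\|^2-n\le2\sqrt{2n\log d}+4\log d .
$$
Assume these bounds. Since $r-1\le1/(k-1)$ and $n\le k^2$, the last two terms of $\log\Lambda$ sum to at most $O(\sqrt{\log d})$. By \eqref{mbound}, the first term is at most $(1-\delta+o(1))\log p$, and the second is at most $(2\sqrt2\,\delta/5+o(1))\log p$. As $2\sqrt2/5<2/3$, we get $\Lambda\le\Lambda_0$ for large $k$. The second term of \eqref{tv} is therefore at most $2/d^2$.
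\end{proof}

\section{Conclusion}\label{sec:conclusion}

For very sparse vectors and sample sizes well below $k^2$, we have located the sample size at which variable selection under population incoherence becomes tractable. The lower bound is unconditional for estimators of low coordinate degree, and rests on Conjecture \ref{conj} for general polynomial-time estimators. The OMP attains the threshold at every permitted level of correlation and noise. In particular, the factor $(1-\omega_0)^{-2}$ in \cite{joseph} is needed in both terms of the sample size and in the oracle inequality. The lower bounds carry over to the approximately sparse classes of that paper, since these contain our example. We have not determined the best dependence on the $\ell_1$ norm of the small coefficients.

Three further questions are left open. When $k=p^\alpha$ with $\alpha<1/5$ fixed, Theorems \ref{thm:omp} and \ref{thm:lowdeg} agree only up to a constant depending on $\alpha$. Next, our example says nothing once $n$ is much larger than $k^2\log p$, because correlations of order $1/k$ can then be detected one at a time. Lastly, $\Sigma$ reveals $S$ in the example, so it is essential that $\Sigma$ be unknown. An efficient procedure that is given $\Sigma$ might pay a smaller price.

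\appendix

\section{Tail bounds}

The following standard inequalities hold for $x>0$. For a standard normal variable $G$,
\begin{equation}\label{normaltail}
\PP(G>x)\le e^{-x^2/2}\qquad\mbox{and}\qquad\PP(|G|>x)\le e^{-x^2/2}/x .
\end{equation}
For $G\sim N(0,I_n)$, by \cite[Lemma 1]{lm},
\begin{equation}\label{chitail}
\PP\big(\|G\|^2>n+2\sqrt{nx}+2x\big)\le e^{-x}.
\end{equation}
For an $n\times k$ matrix $G$ with i.i.d.\ standard normal entries and smallest singular value $\sigma_{min}(G)$, by \cite[Theorem II.13]{ds},
\begin{equation}\label{svtail}
\PP\big(\sigma_{min}(G)<\sqrt n-\sqrt k-x\big)\le e^{-x^2/2}.
\end{equation}
In Section \ref{sec:pfupper} the last bound is applied to $X_S\Sigma_{SS}^{-1/2}$ with $x=\sqrt k$.

\section{Proof of Lemma \ref{lem:design}}\label{app:design}

From \eqref{pars}, $q=(k\omega\lambda+s)/V\in[\omega,1]$. Hence $gqV\ge(\omega\lambda)^2$, and the first matrix in \eqref{latent} is positive semidefinite. Also $0\le as\le\kappa\le1$, so that $0\le\theta\le1$. Finally $gq\le\lambda/k\le1/2$. The construction is thus well defined.

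For (i), consider one observation and put $H=B+aY$. Using $\omega\lambda=kg$,
$$
\Cov(H,B)=gq+akg=g,\qquad\Cov(H,Y)=\omega\lambda+\kappa=\lambda,\qquad\Var(H)=g+a\lambda .
$$
The covariance matrix of $U$ is $(1+\gamma)(I-\Pi)+as\Pi$. Since $k\Var(H)+as=\omega\lambda+aV=\lambda$, we find
$$
\Sigma_{SS}=(1+\gamma)(I-\Pi)+\lambda\Pi .
$$
This matrix has diagonal entries $1$ and off-diagonal entries $-\gamma$. The entries between $S$ and $S^c$ equal $\Cov(H,B)=g$. Within $S^c$, the diagonal entries are $1$ and the others equal $\Var(B)=gq$.

The covariance of $X_j$ with $Y$ is $\lambda$ for $j\in S$ and $kg$ for $j\notin S$. In both cases it equals $(\Sigma\one_S)_j$. So $Y-\sum_{i\in S}X_i$ is uncorrelated with $X$, and hence independent of it. Its variance is $V-k\lambda=s$. This proves (i).

For (ii), the smallest eigenvalue of $\Sigma_{SS}$ is $\lambda$. For $j\notin S$, all entries of $\Sigma_{SS}^{-1}\Sigma_{Sj}$ equal $g/\lambda$, so its $\ell_1$ norm is $\omega$. Under \eqref{cohpar} we have $g=\gamma$, and therefore $\gamma(\Sigma)=\gamma$.

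For (iii), by interlacing it is enough to treat the index set $S\cup T$, where $T\subseteq S^c$ has size $t$ with $1\le t\le2k$. On vectors that sum to zero over each of $S$ and $T$, the eigenvalues are $1+\gamma$ and $1-gq$, which lie in $[1/2,2]$. On the span of $\one_S$ and $\one_T$ the matrix acts as
$$
\begin{pmatrix}\lambda&g\sqrt{kt}\\ g\sqrt{kt}&1+(t-1)gq\end{pmatrix}.
$$
The trace is at most $4$, and the determinant is $\lambda(1-gq)+tg\lambda(q-\omega)\ge\lambda/2$. Both eigenvalues thus lie in $[\lambda/8,4]$.

For (iv), note that $1+\gamma=(k-\lambda)/(k-1)$ and $1-gq\ge(k-\lambda)/k$. This gives $1\le r\le k/(k-1)$. Lastly, $\Var(H)\ge g\ge gq$, so
$$
r(1-\theta/k)=\frac{\Var(U_i)}{1-gq}=\frac{1-\Var(H)}{1-gq}\le1 .
$$
This finishes the proof. \qed

\end{document}
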